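# Necessary and Sufficient Bandwidth Conditions for Strong Consistency of the Kernel Regression Estimate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the deterministic bandwidth sequences $h_n\to0$ for which the Nadaraya-Watson estimate, built from independent and identically distributed data, converges almost surely at almost every point, for every design distribution, every kernel of the Greblicki-Krzyżak-Pawlak class and every response in a given moment class. The classes treated are those of finite $p$th moment with $p>1$, of finite exponential moment, and of bounded responses. No regularity of the bandwidths is assumed. In particular, when $E|Y|^p<\infty$, the condition $nh_n^d/(n^{1/p}\log n)\to\infty$ of Cui and Wei can be replaced by $\liminf nh_n^d/(\log n)^{\max(1,1/(p-1))}>0$. The new condition is necessary when $h_n$ decreases strictly and $nh_n^d$ increases to infinity. For an individual integrable kernel of the class that is nonincreasing along rays, we also find the exact condition among sequences with $nh_n^d\to\infty$.

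**Keywords:** Kernel Regression Estimator; Strong Pointwise Consistency; Bandwidth; Necessary and Sufficient Conditions

## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are independent and identically distributed in $R^d\times R$, with $Y$ integrable. Write $\mu$ for the law of $X$ and $m(x)=E(Y|X=x)$. The estimate of Nadaraya ([1]) and Watson ([2]) is

$$m_{n,h}(x)=\frac{\sum_{i=1}^nY_iK((X_i-x)/h)}{\sum_{i=1}^nK((X_i-x)/h)},\qquad m_n(x)=m_{n,h_n}(x),\tag{1.1}$$

with $0/0=0$. The bandwidths $h_n$ are always positive, deterministic and convergent to zero. Fix a norm $\|\cdot\|$ on $R^d$. We call a Borel kernel $K$ *admissible* if

$$c_1H(\|u\|)\le K(u)\le c_2H(\|u\|),\qquad K(u)\ge c_0I(\|u\|\le r),\tag{1.2}$$

for positive constants $c_0,c_1,c_2,r$ and a bounded nonincreasing function $H\ge0$ with

$$t^dH(t)\to0,\quad\text{as }t\to\infty.\tag{1.3}$$

Such a kernel need not be continuous, compactly supported or integrable. We call $K$ *ray-monotone* if $K(tu)\le K(u)$ for all $u$ and all $t\ge1$. The window, Epanechnikov and Gaussian kernels are examples.

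The question is which bandwidths give

$$m_n(x)\to m(x)\quad\text{a.s. for }\mu\text{-almost all }x.\tag{1.4}$$

For bounded $Y$, Devroye ([3]) proved (1.4) when $nh_n^d/\log n\to\infty$, and Greblicki, Krzyżak and Pawlak ([4]) extended this to all admissible kernels. Zhao and Fang ([5]) treated $E|Y|^p<\infty$ for compactly supported kernels. Further sufficient conditions, aimed at moment assumptions close to integrability, are due to Stute ([6]) and to Kozek, Leslie and Schuster ([7]); see also Walk ([8]). Cui and Wei ([9]) obtained (1.4) for all admissible kernels under

$$\frac{nh_n^d}{n^{1/p}\log n}\to\infty\qquad\text{or}\qquad\frac{nh_n^d}{(\log n)^{1+1/\lambda}}\to\infty,\tag{1.5}$$

according as $E|Y|^p<\infty$ with $p>1$, or $E\exp(t|Y|^\lambda)<\infty$. For designs with a density and kernels with some regularity, results uniform in the bandwidth were given by Einmahl and Mason ([10]) and, at a fixed point, by Dony and Einmahl ([11]). Exact thresholds of order $\log\log n$ are known for pointwise density estimation (Deheuvels, [12]) and for nearest neighbor regression with bounded responses (Devroye, [13]).

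We replace (1.5) by conditions that are necessary and sufficient. To our knowledge, no such characterization was known for the moment classes of [9]. Put $k_n=nh_n^d$ and

$$D(y)=\#\{\lfloor\log_2n\rfloor:\ k_n\le y\},\qquad G(y)=\#\{h_n:\ k_n\le y\}.$$

Thus $D(y)$ counts the dyadic blocks of sample sizes in which $k_n\le y$ occurs, and $G(y)$ counts the distinct bandwidths with which it occurs. Growth conditions on $D$ and $G$ refer to $y\to\infty$ and include finiteness.

**Theorem 1.1** Let $p>1$. Then (1.4) holds for every admissible kernel and every law of $(X,Y)$ with $E|Y|^p<\infty$ if and only if

$$D(y)=O(y^{p-1})\tag{1.6}$$

and

$$\log^+G(y)=O(y).\tag{1.7}$$

**Theorem 1.2** Let $\lambda>0$. Then (1.4) holds for every admissible kernel and every law of $(X,Y)$ with $E\exp(t|Y|^\lambda)<\infty$ for some $t>0$ if and only if (1.7) holds and

$$\log^+D(y)=o\big(y^{\min(\lambda,1)}\big).\tag{1.8}$$

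For the class of all laws with bounded $Y$, the necessary and sufficient conditions are those for $\lambda=1$.

Condition (1.7) is needed only because the kernel may oscillate.

**Theorem 1.3** Fix one of the above classes of laws, and the corresponding condition (1.6) or (1.8).

(a) If the condition holds and $K$ is admissible and ray-monotone, then for every law in the class and every sequence $\bar h_n\to0$ with $\bar h_n\ge h_n$,

$$\sup_{h_n\le h\le\bar h_n}|m_{n,h}(x)-m(x)|\to0\quad\text{a.s. for }\mu\text{-almost all }x.$$

(b) If $k_n\to\infty$, and one integrable admissible kernel satisfies (1.4) for every law in the class, then the condition holds.

To compare with (1.5), write $k_n\gtrsim a_n$ for $\liminf k_n/a_n>0$, and $k_n\gg a_n$ for $k_n/a_n\to\infty$.

**Corollary 1.4** Each entry below is sufficient for (1.4).

| Response | All admissible kernels | Admissible ray-monotone kernels |
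|---|---|---|
| finite $p$th moment, $1<p\le2$ | $k_n\gtrsim(\log n)^{1/(p-1)}$ | $k_n\gtrsim(\log n)^{1/(p-1)}$ |
| finite $p$th moment, $p>2$ | $k_n\gtrsim\log n$ | $k_n\gtrsim(\log n)^{1/(p-1)}$ |
| exponential moment of order $\lambda$ | $k_n\gtrsim\log n$ | $k_n\gg(\log\log n)^{\max(1,1/\lambda)}$ |
| bounded | $k_n\gtrsim\log n$ | $k_n\gg\log\log n$ |

If $h_n$ decreases strictly and $k_n$ increases to infinity, each entry is also necessary for (1.4) to hold for all the laws and kernels concerned.

Thus a finite variance already gives (1.4) under a weaker bandwidth condition than the one used in [3,4] for bounded responses. The design distribution $\mu$ is arbitrary in all the sufficiency statements. The exponent in (1.6) is the one in the Baum-Katz theorem ([14]), and Theorem 1.1 may be viewed as a counterpart of that theorem for conditional expectations.

## 2. Proof of the Theorems

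The letter $C$ stands for finite constants that may change between occurrences, and "a.e." refers to $\mu$. We normalize $K\le1$. The closed ball of radius $\rho\ge0$ about $x$ is $S_\rho=S_\rho(x)$. For a function $Q$ on $R^d$, put $Q_h(z)=Q((z-x)/h)$ and $EQ_h=EQ_h(X)$. For $j\ge0$ let

$$J_j=\{n:2^j\le n<2^{j+1}\},\qquad b_j=\min_{n\in J_j}k_n,$$

so that $D(y)=\#\{j:b_j\le y\}$.

We treat the moment classes together. Let $\phi(y)=(1+y)^{p-1}$ for Theorem 1.1 and $\phi(y)=\exp(y^{\min(\lambda,1)})$ for Theorem 1.2, with $\lambda=1$ for bounded responses. Then $\log\phi$ is increasing and concave, and vanishes at $0$. Since $\liminf\phi(2y)/\phi(y)>1$, for each $a>0$ we have

$$\sum_{l\ge0}\frac1{\phi(a2^l)}<\infty,\qquad\sum_{l=0}^L\phi(a2^l)=O(\phi(a2^L)).\tag{2.1}$$

The moment assumption implies

$$E|Y|\phi(t|Y|)<\infty\quad\text{for some }t>0,\tag{2.2}$$

and is equivalent to it for $p$th moments and for exponential moments with $\lambda\le1$. Conditions (1.6) and (1.8) both read

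$$D(y)=O(\phi(\varepsilon y))\quad\text{for every }\varepsilon>0.\tag{2.3}$$

This implies $\log^+D(y)=o(y)$. Since $D(y)e^{-ay}\le\sum_je^{-ab_j}\le\sum_{q\ge1}D(q)e^{-a(q-1)}$, the latter is equivalent to

$$\sum_je^{-ab_j}<\infty\quad\text{for every }a>0.\tag{2.4}$$

In particular it forces $b_j\to\infty$.

We use two facts on differentiation of measures ([19], Sections 2.8-2.9). First, if $g\in L^1(\mu)$, then for a.e. $x$ all balls $S_\rho$ with $\rho>0$ have positive mass, and

$$\int_{S_\rho}|g-g(x)|\,d\mu=o(\mu(S_\rho)),\quad\text{as }\rho\to0.\tag{2.5}$$

Second, a.e. $x$ is either *singular*, meaning that $\mu(S_\rho)/\rho^d\to\infty$, or *regular*, meaning that $|\mu-f(x)\mathrm{Leb}|(S_\rho)=o(\rho^d)$ for a number $f(x)\in(0,\infty)$. Here $|\cdot|$ is total variation.

For a Borel function $g$ put $\Delta_n(g)=\sum_{i\le n}(g(X_i,Y_i)-Eg)$. If $|g|\le1$ and $\theta>0$, the inequality $e^w\le1+w+w^2e^{|w|}/2$ gives $Ee^{\pm\theta(g-Eg)}\le\exp(\theta^2e^\theta Eg^2/2)$. Doob's inequality then yields

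$$P\Big(\max_{n\le N}|\Delta_n(g)|>t\Big)\le2e^{-\theta t/2}\qquad\text{whenever }N\theta e^\theta Eg^2\le t.\tag{2.6}$$

The first two lemmas are known. Lemma 2.1 comes from [3,4]. Lemma 2.2 is the form of Stone's cone argument ([16]) due to Devroye and Györfi ([17]); see also [18].

**Lemma 2.1** Let $K$ be admissible and $g\in L^1(\mu)$. For a.e. $x$ there is $c(x)>0$ such that $EK_h\ge c_0\mu(S_{rh})\ge c(x)h^d$ for small $h$, and $E[g(X)K_h(X)]/EK_h\to g(x)$ as $h\to0$.

**Proof.** The lower bound holds at regular and at singular points. Given $\varepsilon>0$, (2.5) provides $\delta>0$ such that $\int_S|g-g(x)|d\mu\le\varepsilon\mu(S)$ for all open or closed balls $S$ about $x$ of radius at most $\delta$. Integrating over the level sets of $H$, we get

$$\int|g(z)-g(x)|H(\|z-x\|/h)\,\mu(dz)\le\frac{\varepsilon}{c_1}EK_h+H(\delta/h)\int|g-g(x)|\,d\mu.$$

The last term is $o(h^d)$ by (1.3). ∎

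**Lemma 2.2** For $u>0$ let $B(x,u)=\{z:\mu(S_{\|z-x\|}(x))\le u\}$. Then $\mu(B(x,u))\le u$. Moreover, for a constant $\gamma$ depending only on the normed space,

$$\mu\{x:z\in B(x,u)\}\le\gamma u\quad\text{for all }z.$$

**Proof.** The set $B(x,u)$ is the increasing union of the closed balls about $x$ of mass at most $u$. This gives the first claim.

Cover $R^d$ by $\gamma$ closed cones, in each of which any two unit vectors are at distance at most $1$. If $v,w$ lie in one cone and $\|v\|\le\|w\|$, then $\|w-v\|\le(\|w\|-\|v\|)+\|v\|=\|w\|$. Let $A$ consist of those $x$ for which $x-z$ is in a given cone and $z\in B(x,u)$. For $x\in A$, the set $A\cap S_{\|x-z\|}(z)$ lies in $S_{\|x-z\|}(x)$, so it has mass at most $u$. These sets increase to $A$, whence $\mu(A)\le u$. ∎

The next lemma is the main step. It uses truncation and an exponential bound in the manner of Fuk and Nagaev ([15]), with a truncation level proportional to the expected number of observations in a ball. The untruncated part is averaged over $x$ before it is summed over sample sizes, and this is what reaches the endpoint in (1.6).

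**Lemma 2.3** Let $K$ be admissible, and assume (2.3) and $E|Y|\phi(|Y|)<\infty$. For a.e. $x$ and every $\varepsilon>0$ there is an integer $M$ such that, almost surely, for all large $j$, all $n\in J_j$ and all $h>0$,

$$\sum_{i\le n}|Y_i|I(|Y_i|>M)K_h(X_i)\le\varepsilon(nEK_h+b_j).$$

**Proof.** Fix a rational $\varepsilon>0$. Put $V_M=|Y|\phi(|Y|)I(|Y|>M)$ and

$$A_M=\{x:\ E[V_MI(X\in S_\rho(x))]\le\varepsilon\mu(S_\rho(x))\text{ for all }\rho\ge0\}.$$

This is a Borel set, since rational $\rho$ suffice. Almost every $x$ belongs to some $A_M$. Indeed, $E(V_M|X=x)\downarrow0$ a.e., so by (2.5) there are $M_0$ and $\delta>0$ such that the defining inequality holds for $M\ge M_0$ and $\rho\le\delta$. It holds for $\rho>\delta$ as soon as $EV_M\le\varepsilon\mu(S_\delta)$.

Fix $M$, and write $Z=|Y|I(|Y|>M)$ and $s_l=\varepsilon2^{l-1}$. We consider pairs $(j,l)$ of nonnegative integers with $2^l\ge b_j$, and denote sums over these pairs by $\sum^*$. By (2.3), the number of pairs with a given $l$ is

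$$D(2^l)\le C\phi(s_l).\tag{2.7}$$

Put $B_{jl}=B(x,2^{l-j})$ and

$$T_{jl}=\sum_{i\le2^{j+1}}Z_iI(Z_i\le s_l,\ X_i\in B_{jl}).$$

Let $x\in A_M$. Then $E[V_MI(X\in B_{jl})]\le\varepsilon2^{l-j}$. Take $\theta=s_l^{-1}\log\phi(s_l)$. For $0\le z\le s_l$, concavity gives $e^{\theta z}\le\phi(z)$, and hence $e^{\theta z}-1\le\theta z\phi(z)$. Therefore

$$Ee^{\theta T_{jl}}\le\exp(2^{j+1}\theta\varepsilon2^{l-j})=e^{4\theta s_l},\qquad P(T_{jl}>6s_l)\le\phi(s_l)^{-2}.$$

By (2.7) and (2.1),

$$\sum\nolimits^*P(T_{jl}>6s_l)<\infty.\tag{2.8}$$

The probability that the truncation in $T_{jl}$ removes a term is at most $q_{jl}(x)=2^{j+1}P(Z>s_l,X\in B_{jl})$. Lemma 2.2 and Fubini's theorem give $\int q_{jl}\,d\mu\le\gamma2^{l+1}P(Z>s_l)$, a bound free of $j$. Hence, by (2.7),

$$\int\sum\nolimits^*q_{jl}\,d\mu\le C\sum_l2^l\phi(s_l)P(Z>s_l)\le CE\Big[\phi(Z)\sum_{l:\,s_l<Z}2^l\Big]\le CEV_M<\infty.\tag{2.9}$$

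By (2.8), (2.9) and the Borel-Cantelli lemma, for a.e. $x\in A_M$ it is almost surely true that, for all large $j$ and all $l$ with $2^l\ge b_j$,

$$\sum_{i\le2^{j+1}}Z_iI(X_i\in B_{jl})\le3\varepsilon2^l.$$

We may assume $b_j\ge1$. Given a closed ball $S$ about $x$, take the least $l$ with $2^l\ge\max(2^j\mu(S),b_j)$. Then $S\subset B_{jl}$, so for $n\in J_j$,

$$\sum_{i\le n}Z_iI(X_i\in S)\le6\varepsilon(n\mu(S)+b_j).$$

Monotone limits extend this to open balls. Apply it to $S=\{z:H(\|z-x\|/h)>t\}$ and integrate over $0<t<H(0)$. By (1.2),

$$\sum_{i\le n}Z_iK_h(X_i)\le6\varepsilon c_2\big(nEK_h/c_1+H(0)b_j\big).$$

Since $\varepsilon$ was an arbitrary positive rational, the lemma follows. ∎

In the next two lemmas, $W$ is a bounded Borel function of $Y$.

**Lemma 2.4** Assume (2.4), and let $Q\ge0$ be bounded, Borel and ray-monotone. Then for every $x$,

$$\max_{n\in J_j}\ \sup_{h>0}\frac{|\Delta_n(WQ_h)|}{nEQ_h+b_j}\to0\quad\text{a.s., as }j\to\infty.$$

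**Proof.** By linearity we may take $0\le W\le1$ and $Q\le1$. Then $g_h=WQ_h$ is nondecreasing in $h$. Fix $\varepsilon\in(0,1)$, put $N=2^{j+1}$, and divide the bandwidths into the classes

$$\mathcal H_q=\{h:\ q\varepsilon b_j\le NEg_h<(q+1)\varepsilon b_j\},\qquad q=0,1,\dots$$

For a nonempty class, let $g_q^-$ and $g_q^+$ be the pointwise infimum and supremum of $g_h$ over it. They are monotone limits of sequences from the class, so $NEg_q^\pm\in[q\varepsilon b_j,(q+1)\varepsilon b_j]$.

Inequality (2.6) applies to $g_q^\pm$ with $\theta=\varepsilon/3$ and $t_q=\varepsilon(1+q\varepsilon)b_j$. When $b_j\ge1$, the probability that $|\Delta_n(g_q^\pm)|>t_q$ for some $q$, some sign and some $n\le N$ is therefore at most

$$4\sum_{q\ge0}\exp(-\varepsilon^2(1+q\varepsilon)b_j/6)\le C\exp(-\varepsilon^2b_j/6).$$

This is summable in $j$ by (2.4). Outside this event, for $n\in J_j$ and $h\in\mathcal H_q$,

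$$|\Delta_n(g_h)|\le t_q+\varepsilon b_j\le\varepsilon NEg_h+2\varepsilon b_j\le2\varepsilon(nEQ_h+b_j).\qquad∎$$

**Lemma 2.5** Assume (2.4) and (1.7), and let $K$ be admissible. Then $\Delta_n(WK_{h_n})/(nEK_{h_n})\to0$ a.s. for a.e. $x$.

**Proof.** Take $|W|\le1$ and $\varepsilon\in(0,1)$. Let $\mathcal P$ be the set of distinct pairs $(j,h)$ such that $h=h_n$ for some $n\in J_j$. At most $D(2y)G(2y)\le e^{O(y)}$ of them satisfy $2^jh^d\le y$. Hence for some $\beta<\infty$,

$$\sum_{(j,h)\in\mathcal P}\exp(-\beta2^jh^d)<\infty.\tag{2.10}$$

For $(j,h)\in\mathcal P$ we apply (2.6) with $N=2^{j+1}$ and $t=\varepsilon NEK_h$. Note that $t\le2\varepsilon nEK_h$ for $n\in J_j$.

Suppose that $x$ is singular. With $g=WK_h$ and $\theta=\varepsilon/3$, the bound in (2.6) is $2\exp(-\varepsilon^22^jEK_h/3)$. Since $EK_h/h^d\to\infty$, these bounds are summable over $\mathcal P$ by (2.10). The assertion follows at such points.

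Suppose that $x$ is regular. Choose $\theta$ with $\theta\varepsilon c(x)\ge\beta$, and put $\eta=\varepsilon/(\theta e^\theta)$. Choose $L$ with $c_2H(L)\le\eta/2$, and a Lipschitz function $R:R^d\to[0,1]$ such that

$$f(x)\int_{\|u\|\le L}(K(u)-R(u))^2du\le\eta c(x)/4.$$

Let $Q(u)=R(u)I(\|u\|\le L)$. Outside the ball of radius $L$ we have $K^2\le\eta K/2$. Thus, by regularity of $x$, for small $h$,

$$E(K_h-Q_h)^2\le\frac\eta2EK_h+\frac{\eta c(x)}4h^d+o(h^d)\le\eta EK_h.$$

So (2.6) applies to $g=W(K_h-Q_h)$ with the chosen $\theta$. Its bound is $2\exp(-\theta\varepsilon2^jEK_h)\le2\exp(-\beta2^jh^d)$. By (2.10), almost surely for large $n$,

$$|\Delta_n(W(K_{h_n}-Q_{h_n}))|\le2\varepsilon nEK_{h_n}.$$

It remains to treat $Q$. If $\ell$ is a Lipschitz constant of $R$, then both $\ell(L-\|u\|)^+$ and $Q(u)+\ell(L-\|u\|)^+$ are bounded, nonnegative and ray-monotone. Both vanish for $\|u\|>L$. Applying Lemma 2.4 to them, and using $b_j\le k_n$ for $n\in J_j$, we find

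$$\Delta_n(WQ_{h_n})=o\big(n\mu(S_{Lh_n})+k_n\big)=o(k_n)=o(nEK_{h_n})\quad\text{a.s.}$$

Now let $\varepsilon\to0$ along a sequence. ∎

The last two lemmas supply the counterexamples. In both, $X$ is uniform on $\{\|z\|\le2\}$ and $Y$ is symmetric and independent of $X$, so that $m=0$. We consider points with $\|x\|<1$. They form a set of mass $2^{-d}$, and satisfy $\mu(S_\rho)=(\rho/2)^d$ for $\rho\le1$.

**Lemma 2.6** Let $K$ be admissible and integrable, and let $k_n\to\infty$.

(a) If (2.3) fails, then (1.4) fails for some $Y$ satisfying (2.2).

(b) If (2.4) fails, then (1.4) fails for $Y=\pm1$.

**Proof.** We first construct $Y$ for (a). Put $D_l=D(2^l)-D(2^{l-1})$. If $D_l=O(\phi(t2^l))$ for every $t>0$, then (2.1) gives (2.3). So there are $t>0$ and $1\le l_1<l_2<\cdots$ with $D_{l_s}\ge2^s\phi(t2^{l_s})$. Let

$$P(|Y|=2^{l_s})=2^{-l_s}/D_{l_s},\qquad s\ge1,$$

and place the remaining mass at $0$. Then $E|Y|\phi(t|Y|)\le1$. The numbers $\pi_j=P(|Y|\ge b_j)$ satisfy

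$$b_j\pi_j\to0,\qquad\sum_jb_j\pi_j\ge\sum_sD_{l_s}2^{l_s-1}P(|Y|=2^{l_s})=\infty.\tag{2.11}$$

We now treat both cases. Fix $0<\alpha\le\min(1,(r/2)^d/8)$. In case (b), take it so small that $\sum_j2^{-\alpha b_j}=\infty$. Choose $n_j\in J_j$ with $k_{n_j}=b_j$, and put $\nu_j=\lceil\alpha b_j\rceil$.

For large $j$, the number of $i\in J_{j-1}$ with $\|X_i-x\|\le rh_{n_j}$ is binomial with mean at least $2\alpha b_j$. Let $F_j$ be the event that there are at least $\nu_j$ such indices. Then $P(F_j)\to1$. On $F_j$, call the first $\nu_j$ of them *selected*. Define $A_j\subset F_j$ as follows.

- In case (a), $A_j$ occurs if some selected index has $|Y_i|\ge b_j$. We then *mark* the first such index.
- In case (b), $A_j$ occurs if all selected responses are equal. We then mark all selected indices.

Given the design points, the probability of $A_j$ is constant on $F_j$. It equals $1-(1-\pi_j)^{\nu_j}$ in case (a) and $2^{1-\nu_j}$ in case (b). By (2.11) and the choice of $\alpha$, we have $P(A_j)\to0$ and $\sum P(A_j)=\infty$. The events $A_j$ depend on disjoint blocks of observations.

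Take any $j_0$ so large that $P(A_j)\le1/2\le P(F_j)$ for $j\ge j_0$. Let $\tau$ be the first $j\ge j_0$ for which $A_j$ occurs; it is finite almost surely. Given $\tau=j$, the law of each $X_i$ is at most $2\mu$. Indeed, for $j_0\le q<j$ the block $J_{q-1}$ is conditioned on $A_q^c$, the design points of $J_{j-1}$ have their conditional law given $F_j$, and the other blocks are unaffected.

The denominator of $m_{n_j}(x)$ therefore has conditional mean at most $2n_jEK_{h_{n_j}}\le C_0b_j$, where $C_0=2\int K/\mathrm{Leb}\{\|z\|\le2\}$. With conditional probability at least $1/2$, it is at most $2C_0b_j$.

Reversing the signs of the marked responses in $J_{j-1}$ is a measure-preserving involution of $\{\tau=j\}$. It fixes the denominator and changes the numerator by at least $2c_0\alpha b_j$ in absolute value. Consequently

$$P\big(|m_{n_j}(x)|\ge c_0\alpha/(2C_0)\ \big|\ \tau=j\big)\ge1/4.$$

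Sum over the values of $\tau$ and let $j_0\to\infty$. With probability at least $1/4$, we have $|m_n(x)|\ge c_0\alpha/(2C_0)$ infinitely often. This holds for every $\|x\|<1$. ∎

**Lemma 2.7** Suppose that (2.4) holds and (1.7) fails. Then (1.4) fails for $Y=\pm1$ and some radial Borel kernel that takes values in $\{1,2\}$ on the closed unit ball and vanishes elsewhere.

**Proof.** Let $\mathcal N$ be the set of indices at which a value of the bandwidth occurs for the first time. Then $G(y)=\#\{n\in\mathcal N:k_n\le y\}$. Since $\sum_{n\in\mathcal N}e^{-ak_n}\ge G(y)e^{-ay}$ for all $y$, this series diverges for every $a>0$. We can therefore choose disjoint finite sets $\mathcal N_s\subset\{n\in\mathcal N:h_n\le1\}$ with

$$\sum_{n\in\mathcal N_s}2^{-sk_n}\ge s,\qquad s\ge1.\tag{2.12}$$

Consider the numbers

$$\|X_i-x\|/h_n,\qquad n\in\mathcal N_s,\quad i\le n,\quad X_i\in S_{h_n}.\tag{2.13}$$

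They are almost surely distinct, because the bandwidths in $\mathcal N_s$ are distinct. Their joint law is the same for all $\|x\|<1$. Choose $\delta_s>0$ so small that, with probability at least $1-2^{-s}$, they lie in different intervals $[q\delta_s,(q+1)\delta_s)$.

Let $\zeta_{s,q}$, $s\ge1$, $q\ge0$, be independent Bernoulli variables with mean $2^{-s}$, independent of the sample. Put

$$\chi(t)=\sum_{s\ge1}\zeta_{s,\lfloor t/\delta_s\rfloor}.$$

For each $t\ge0$ this sum is finite almost surely. For $\|u\|\le1$, set $K(u)=2$ if $\chi(\|u\|)$ is an odd integer, and $K(u)=1$ otherwise. Set $K(u)=0$ for $\|u\|>1$. (We do not normalize this kernel.) Every realization of $K$ is admissible.

Fix $\|x\|<1$. Let $N_n^\pm$ be the number of $i\le n$ with $X_i\in S_{h_n}$ and $Y_i=\pm1$. Lemma 2.4, applied to the window kernel, gives

$$N_n^\pm/k_n\to2^{-d-1}\quad\text{a.s.}\tag{2.14}$$

Let $\Omega_s$ be the event that the numbers (2.13) lie in different intervals and that $N_n^++N_n^-\le k_n$ for all $n\in\mathcal N_s$. Almost surely, $\Omega_s$ occurs for all large $s$.

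Let $\Gamma_n$ be the event that, for every $i\le n$ with $X_i\in S_{h_n}$, the weight $K_{h_n}(X_i)$ is $2$ when $Y_i=1$ and is $1$ when $Y_i=-1$. Condition on the sample and on all $\zeta_{s',q}$ with $s'\ne s$. On $\Omega_s$, each $\Gamma_n$ with $n\in\mathcal N_s$ prescribes the values of at most $k_n$ of the variables $\zeta_{s,q}$, and different $n$ involve disjoint sets of variables. These events are thus conditionally independent, with probabilities at least $2^{-sk_n}$. By (2.12),

$$P\Big(\Omega_s\cap\bigcap_{n\in\mathcal N_s}\Gamma_n^c\Big)\le e^{-s}.$$

It follows that $\Gamma_n$ occurs infinitely often, almost surely. On $\Gamma_n$,

$$m_n(x)=\frac{2N_n^+-N_n^-}{2N_n^++N_n^-},$$

and the right side tends to $1/3$ by (2.14). By Fubini's theorem, there is one realization of $K$ for which $1/3$ is almost surely a limit point of $m_n(x)$ for a.e. $x$ in the unit ball. ∎

We can now assemble the results.

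**Proof of Theorems 1.1-1.3.** *Sufficiency.* After rescaling $Y$, we may take $t=1$ in (2.2). For integers $M$, put $Y^M=YI(|Y|\le M)$ and $m^M(x)=E(Y^M|X=x)$. Then $m^M(x)\to m(x)$ a.e.

Assume (2.3) and (1.7), and let $h=h_n$. Lemmas 2.1 and 2.5 show that for a.e. $x$, almost surely, for every $M$,

$$\frac1{nEK_h}\sum_{i\le n}K_h(X_i)\to1,\qquad\frac1{nEK_h}\sum_{i\le n}Y_i^MK_h(X_i)\to m^M(x).\tag{2.15}$$

For large $j$ and $n\in J_j$ we also have

$$b_j\le nh^d\le nEK_h/c(x).\tag{2.16}$$

Given $\varepsilon>0$, Lemma 2.3 therefore yields, for all sufficiently large $M$,

$$\limsup_n|m_{n,h}(x)-m(x)|\le|m^M(x)-m(x)|+\varepsilon(1+1/c(x))\quad\text{a.s.}$$

Letting $M\to\infty$ and then $\varepsilon\to0$ proves (1.4).

Now let $K$ be ray-monotone, and assume only (2.3). Inequality (2.16) holds for all $h\in[h_n,\bar h_n]$ when $n$ is large. Hence Lemmas 2.1 and 2.4 give (2.15) uniformly on this interval. The bound of Lemma 2.3 is uniform in $h$ as well, so the same argument proves Theorem 1.3(a).

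*Necessity.* For $p$th moments, and for exponential moments with $\lambda<1$, Theorem 1.3(b) is Lemma 2.6(a). For $\lambda\ge1$ and for bounded responses, (1.8) is equivalent to (2.4), and Lemma 2.6(b) applies.

Finally, suppose that (1.4) holds for all admissible kernels and all laws in one of the classes. Take the window kernel $I(\|u\|\le1)$, the uniform design used above, and $Y\equiv1$. For $\|x\|<1$ and large $n$,

$$P(m_n(x)=0)=(1-(h_n/2)^d)^n.$$

This must tend to zero, so $k_n\to\infty$. Theorem 1.3(b) now gives (2.3), and hence (2.4). Every class contains the bounded responses, so Lemma 2.7 gives (1.7). ∎

**Proof of Corollary 1.4.** In all cases $k_n\to\infty$. For large $y$, let $n(y)$ be the largest $n$ with $k_n\le y$. Then

$$D(y)\le1+\log_2n(y),\qquad G(y)\le n(y).$$

If $k_n\gtrsim(\log n)^a$, then $\log n(y)=O(y^{1/a})$. If $k_n\gg(\log\log n)^a$, then $\log\log n(y)=o(y^{1/a})$. Sufficiency follows from the theorems.

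Under the monotonicity assumptions, $D(k_n)\ge\log_2n$ and $G(k_n)\ge n$. Taking $y=k_n$ in (1.6), (1.7) and (1.8) gives, respectively,

$$k_n\gtrsim(\log n)^{1/(p-1)},\qquad k_n\gtrsim\log n,\qquad k_n\gg(\log\log n)^{\max(1,1/\lambda)}.$$

Necessity follows from Theorems 1.1 and 1.2 and, for the last column, from Theorem 1.3(b) applied to the window kernel. ∎
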